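\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Law}{\mathop{\rm Law}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}

{\bf GAUSSIAN REPRESENTATION OF EMPIRICAL COEFFICIENTS}\\
\vspace{2mm}
{\bf IN ILL POSED INTEGRAL EQUATIONS.}\\
\vspace{3mm}
{\bf A dimension-free criterion in total variation.}\\
\vspace{4mm}
{\sc Abstract.}
\end{center}

Adaptive methods for integral equations are usually analysed as if the noise in the empirical coefficients were Gaussian. We determine when this is true in total variation. The errors are i.i.d.\ and non-Gaussian, have all moments, and their law dominates a multiple of Lebesgue measure on an interval. For every deterministic orthonormal system we find the distance to the Gaussian law, up to factors depending only on the error law. We also find its exact asymptotics when the leverages tend to zero.

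For the first $N$ trigonometric coefficients of $n$ observations, Gaussian approximation, and Le Cam equivalence with unrestricted means, hold if and only if $N=o(n^{(m-2)/(m-1)})$. Here $m\ge3$ is the order of the first nonzero higher cumulant. For all $N\le n^{1-\varepsilon}$ the joint law of the noise can still be estimated, at the optimal rate $\sqrt{N/n}$, if the right-hand side is $1/4$-H\"older and bounds on the error law are known.

\section{Statement of problem.}

An unknown periodic function $f$ is to be recovered from noisy values of its convolution with a known kernel $R$:
$$
y(t_i)=g(t_i)+\sigma\epsilon_i,\qquad g=R*f,\qquad t_i=i/n,\quad i=1,\ldots,n. \eqno(1)
$$
The errors $\epsilon_i$ are independent, with a common law $\mu$ of mean zero and variance one. Let $\phi_1=1$, $\phi_2=\sqrt2\cos2\pi t$, $\phi_3=\sqrt2\sin2\pi t,\ldots$ be the trigonometric system. Spectral methods use the empirical coefficients
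$$
c(k,n)=\frac1n\sum_{i=1}^n y(t_i)\phi_k(t_i)=\E c(k,n)+\frac{\sigma}{\sqrt n}\,\zeta(k),\qquad
\zeta(k)=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\phi_k(t_i). \eqno(2)
$$

Ostrovsky and Sirota \cite{OS} build from them an adaptive solution, an estimate of its energy and confidence regions. If the Fourier coefficients of $R$ are of order $k^{-\theta}$, their procedures involve all $k\le 2N^+$, where
$$
N^+=\Big\lfloor \big(n/\log(n+8)\big)^{\min(1,\,1/(2\theta))}\Big\rfloor. \eqno(3)
$$
Their proofs begin by replacing the $\zeta(k)$ with independent standard normal variables (formula (29) there), in a sense which is not specified. This step is customary in the theory of inverse problems. For a fixed number of coefficients it is the central limit theorem. An adaptive procedure, however, is a discontinuous function of a growing number of coefficients. To justify the step for all such procedures at once is to prove an approximation in total variation.

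The equivalence theorem of Brown and Low \cite{BL} assumes Gaussian errors. That of Grama and Nussbaum \cite{GN} concerns the whole sample and a known regular error density, and its noise level is set by the Fisher information. Particular functions of many Fourier coefficients are studied in \cite{DM}, \cite{FS}.

The vector $(\zeta(k))_{k\le N}$ has the form $A\epsilon$, where the matrix $A$ has orthonormal rows. So does the standardized least squares estimate in any linear model. Put $\Pi=A^TA$. Huber \cite{Hu} showed that, for non-Gaussian errors, all one-dimensional projections of $A\epsilon$ are asymptotically normal if and only if $\max_i\Pi_{ii}\to0$. For the whole vector, the closest result we know is Theorem 3 of Bubeck and Ganguly \cite{BG}. When $\mu$ has a spectral gap and finite relative entropy, it bounds the relative entropy of $A\epsilon$ by
$$
C(\mu)\,N\big(\max_i\Pi_{ii}+n\max_{i\ne j}\Pi_{ij}^2\big).
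$$
For the system (2) this tends to zero when $N=o(n^{1/3})$.

Upper bounds for sums of independent vectors are known for convex sets and ellipsoids \cite{Be}, \cite{Zh1}, \cite{Zh2}. The last two papers include, respectively, a total variation bound after Gaussian convolution and a bound through the third moment tensor. Stein kernels give transport and entropy bounds under a Poincar\'e inequality \cite{CFP}, which improve when moments match \cite{Fa}. Total variation in a fixed dimension is treated in \cite{BC}, \cite{BCG}. We know of no earlier necessary and sufficient condition for a general matrix $A$.

\vspace{3mm}
{\bf The aim of this paper is to find the total variation distance between $A\epsilon$ and a standard normal vector $Z$ for every matrix $A$, with constants independent of $N$ and $n$.}
\vspace{3mm}

For example, suppose that $\mu$ has all moments, a density bounded below on some interval, and a nonzero fourth cumulant. With $\kappa_3=\E\epsilon_1^3$, the answer is
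$$
\TV^2(A\epsilon,Z)\asymp\min\Big(1,\ \kappa_3^2\sum_{i,j}\Pi_{ij}^3+\sum_{i,j}\Pi_{ij}^4\Big). \eqno(4)
$$
Section 4 contains the general result, and section 5 its consequences for the model (1). Section 7 provides a substitute for the Gaussian representation where it fails.

\section{Notations. Assumptions.}

{\bf 1.} We write $\TV(X,X')=\sup_E|\PP(X\in E)-\PP(X'\in E)|$, and use the same symbol for laws. The vector $Z$ is standard normal in $\RR^N$, its law is $\gamma$, and $\Phi$ is the standard normal distribution function. The Hilbert--Schmidt norm of a tensor $G$ is $\|G\|$. The norms of $L^1(\gamma)$ and $L^2(\gamma)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. Positive constants $c,C$, and those implied by $\asymp$, never depend on $n$, $N$ or $A$.

\vspace{2mm}
{\bf 2.} Throughout, $A$ is a real $N\times n$ matrix with orthonormal rows. Its columns $a_1,\ldots,a_n\in\RR^N$ satisfy $\sum_ia_ia_i^T=\Id$ and $|a_i|\le1$. The numbers $|a_i|^2=\Pi_{ii}$ are the leverages. We put $\zeta=A\epsilon=\sum_ia_i\epsilon_i$ and
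$$
\delta=\max_i|a_i|^2,\quad L_r=\sum_i|a_i|^r,\quad T_r=\sum_ia_i^{\otimes r},\quad
J_r=\|T_r\|^2=\sum_{i,j}\la a_i,a_j\ra^r. \eqno(5)
$$
The matrix $A$ is a contraction and $A^T$ is an isometry. Hence, for tensors $G_i$ of a common order and a tensor $G$ of order $j\ge1$,
$$
\Big\|\sum_ia_i\otimes G_i\Big\|^2\le\sum_i\|G_i\|^2,\qquad
\sum_i\la G,a_i^{\otimes j}\ra^2\le\delta^{j-1}\|G\|^2. \eqno(6)
$$
In particular $J_r\le L_{2r-2}$. A {\it flattening} of a tensor is the matrix obtained by dividing its indices into two nonempty groups. By (6) and the Cauchy--Schwarz inequality, every flattening of $T_r$ has operator norm at most $\delta^{(r-2)/2}$.

\vspace{2mm}
{\bf 3.} For discrete errors $\TV(\zeta,Z)=1$, so some regularity is needed. {\sc We assume Doeblin's condition:} for some $K\ge2$, some $|x_0|\le K$ and all Borel sets $E$,
$$
\mu(E)\ge K^{-1}\,{\rm Leb}\big(E\cap[x_0-1/K,\,x_0+1/K]\big). \eqno(7)
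$$
Atoms and a disconnected support are allowed. For an integer $M\ge3$, let ${\cal M}(M,K)$ be the class of centered laws which satisfy (7) and $\int|x|^Md\mu\le K$. The cumulants of $\mu$ are denoted by $\kappa_r$. The $r$-th cumulant tensor of $\zeta$ is then $\kappa_rT_r$.

\vspace{2mm}
{\bf 4.} {\sc For the two-sided Gaussian results we assume that}
$$
\mu \mbox{ is centered, non-Gaussian, of variance one, has all moments and satisfies (7).} \eqno(8)
$$
Let $m_0$ be the least {\it even} $r\ge4$ with $\kappa_r\ne0$. It exists. Otherwise $\epsilon_1-\epsilon_2$ would have normal moments and hence be normal, and $\epsilon_1$ would be normal by Cram\'er's theorem. Our main quantity is
$$
\Delta=\Delta(A)=\Big(\sum_{r=3}^{m_0}\frac{\kappa_r^2}{r!}\,J_r\Big)^{1/2}. \eqno(9)
$$
All terms of $J_{m_0}$ are nonnegative, and $|\la a_i,a_j\ra|\le\delta$. Therefore
$$
\delta^{m_0}\le L_{2m_0}\le J_{m_0}\le C\Delta^2,\qquad J_r\le C\delta^{r-m_0}\Delta^2\quad(r\ge m_0). \eqno(10)
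$$

{\bf 5.} Suppose that the means of a statistic $Y$ under two laws $P,P'$ differ by $D>0$, and that both variances are at most $v$. Then
$$
\TV(P,P')\ge D^2/(D^2+4v). \eqno(11)
$$
Indeed, center $Y$ at the midpoint of the two means. The Cauchy--Schwarz inequality gives $D^2\le2\TV\int Y^2d(P+P')\le\TV\cdot(4v+D^2)$.

\section{Gaussian space.}

We collect here the standard facts which are used below; see \cite{Le}, \cite{NP}.

\vspace{2mm}
{\bf 1.} The Hermite tensors are defined by $\sum_r\la H_r(s),u^{\otimes r}\ra/r!=\exp(\la u,s\ra-|u|^2/2)$. In dimension one we write $He_r$. For symmetric tensors $G_r$ the polynomials $\la G_r,H_r\ra$ of different degrees are orthogonal, with squared norms $r!\|G_r\|^2$. By hypercontractivity, all $L^b(\gamma)$ norms, $2\le b<\infty$, are equivalent on scalar or vector polynomials of bounded degree, with constants free of the dimensions.

The adjoint of the directional derivative $\partial_a$ in $L^2(\gamma)$ is $\partial_a^*=\la a,s\ra-\partial_a$, and $(\partial_a^*)^r1=|a|^rHe_r(\la a,s\ra/|a|)$. Define
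$$
V_r=\la T_r,H_r\ra,\qquad D_ru=\sum_ia_i\,(\partial_{a_i}^*)^{r-1}u,\qquad W=\sum_{r=3}^{m_0}\frac{\kappa_r}{r!}V_r. \eqno(12)
$$
Then $\nabla V_r=rD_r1$ and $\|W\|_2=\Delta$. For smooth $u$ and a vector field $F\in C_c^\infty$ we have $\int\la F,D_ru\ra\,d\gamma=\int\la T_r,\nabla^{r-1}F\ra\,u\,d\gamma$.

\vspace{2mm}
{\bf 2.} The semigroup $P_th(s)=\E h(e^{-t}s+\sqrt{1-e^{-2t}}Z)$ is symmetric with respect to $\gamma$, and
$$
\nabla P_t=e^{-t}P_t\nabla,\qquad P_t\partial_a^*=e^{-t}\partial_a^*P_t. \eqno(13)
$$
For bounded scalar or vector $h$, Gaussian integration by parts and Bessel's inequality give the pointwise bound
$$
\|\nabla^jP_th\|\le\sqrt{j!}\,(e^{2t}-1)^{-j/2}\,(P_t|h|^2)^{1/2}. \eqno(14)
$$
Let $u$ be locally Lipschitz with $u,\nabla u\in L^1(\gamma)$, and let $P_\infty u=\int u\,d\gamma$. For bounded $h$ and $0<t\le\infty$,
$$
\int h\,(u-P_tu)\,d\gamma=\int_0^t\!\int\la\nabla P_\tau h,\nabla u\ra\,d\gamma\,d\tau. \eqno(15)
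$$
Together with (14) this gives the inequalities of Ledoux and Pisier:
$$
\|u-P_tu\|_1\le\sqrt{2t}\,\|\nabla u\|_1,\qquad \|u-P_\infty u\|_1\le\frac\pi2\|\nabla u\|_1. \eqno(16)
$$
If also $u\ge0$ and $\int u\,d\gamma\le1$, then
$$
\|(u-\lambda)_+\|_1\le C\|\nabla u\|_1/\sqrt{\log\lambda},\qquad\lambda\ge2. \eqno(17)
$$
Indeed, $\gamma(u>x)\le1/\lambda$ for $x\ge\lambda$. By Gaussian isoperimetry the set $\{u>x\}$ has perimeter at least $c\,\gamma(u>x)\sqrt{\log\lambda}$, and the coarea formula applies.

\vspace{2mm}
{\bf 3.} Take sequences of symmetric tensors $G_r$ of finitely many distinct orders $r\ge2$. Suppose that their norms converge and that the operator norms of all their flattenings tend to zero. Then all their nontrivial self-contractions tend to zero. By the theorems of Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP}, the variables $\la G_r,H_r(Z)\ra$ converge jointly to independent centered normal variables.

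\section{Main result. An arbitrary orthonormal system.}

The upper bound needs only finitely many moments.

\vspace{3mm}
{\bf Theorem 1.} {\it Let $\mu\in{\cal M}(M,K)$ have variance one. For all $n$, $N$ and $A$,}
$$
\TV(\zeta,Z)\le C(M,K)\Big(\sum_{r=3}^{M-1}|\kappa_r|\sqrt{J_r}+L_M\Big). \eqno(18)
$$

{\bf Theorem 2.} {\it Let $\mu$ satisfy} (8).

(a) {\it For all $n$, $N$ and $A$,}
$$
c(\mu)\min(1,\Delta)\le\TV(\zeta,Z)\le C(\mu)\min(1,\Delta). \eqno(19a)
$$

(b) {\it Along every sequence of matrices with $\delta\to0$,}
$$
\TV(\zeta,Z)=2\Phi(\Delta/2)-1+o(1). \eqno(19b)
$$

(c) {\it If $\delta\to0$ and $\Delta$ stays bounded, then $\Law(\zeta)$ is contiguous to $\gamma$. The density of its absolutely continuous part with respect to $\gamma$ equals}
$$
\exp(W-\Delta^2/2)+o(1)\quad\mbox{\it in $\gamma$-probability.} \eqno(19c)
$$

{\bf Remark 1.} Under (8), the Gaussian representation is therefore valid if and only if $\Delta\to0$. There is no side condition on the matrix or on the growth of $N$. Formula (4) is the case $m_0=4$. A transition of the shape (19b) is known for Gaussian Wishart matrices \cite{RR}, where the densities are explicit.

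\section{The trigonometric system.}

Let $\Lambda=-\Lambda$ be a set of $N$ frequencies modulo $n$, and let the rows of $A$ be the corresponding normalized sines and cosines. Then $\la a_i,a_j\ra=n^{-1}\sum_{l\in\Lambda}\cos(2\pi l(i-j)/n)$. Orthogonality of the characters gives
$$
|a_i|^2=N/n,\qquad J_r=n^{2-r}\,\#\{(l_1,\ldots,l_r)\in\Lambda^r:\ l_1+\cdots+l_r\equiv0\ ({\rm mod}\ n)\}. \eqno(20)
$$
So the criterion of theorem 2 counts the additive relations among the frequencies.

In the rest of this section $N=2k+1\le n$ and $\Lambda=\{-k,\ldots,k\}$, so that $\zeta=(\zeta(1),\ldots,\zeta(N))$. Let $b_r$ be the density at zero of a sum of $r$ independent variables uniform on $[-1/2,1/2]$. Thus $b_2=1$, $b_3=3/4$, $b_4=2/3$.

For known $\sigma$ and unrestricted means, the first $N$ coefficients form the experiment ${\cal E}=\{\Law(x+\zeta):x\in\RR^N\}$. The Gaussian sequence model is ${\cal G}=\{\Law(x+Z):x\in\RR^N\}$. We compute the Le Cam distance with $\TV$, so that it lies in $[0,1]$.

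\vspace{3mm}
{\bf Theorem 3.} (a) {\it If $\mu\in{\cal M}(4,K)$ has variance one, then $\TV(\zeta,Z)\le C(K)N/\sqrt n$.}

(b) {\it Let $\mu$ satisfy} (8). {\it Let $m$ be the least $r\ge3$ with $\kappa_r\ne0$, and put $N_*=n^{(m-2)/(m-1)}$. Then}
$$
\TV(\zeta,Z)\asymp\min\big(1,(N/N_*)^{(m-1)/2}\big). \eqno(21a)
$$
{\it If $n\to\infty$ and $N/N_*\to\lambda\in[0,\infty]$, then}
$$
\TV(\zeta,Z)\to2\Phi\Big(\frac{|\kappa_m|}2\sqrt{b_m\lambda^{m-1}/m!}\Big)-1. \eqno(21b)
$$

(c) {\it Under} (8), {\it as $n\to\infty$, the Le Cam distance between ${\cal E}$ and ${\cal G}$ tends to zero if and only if $N/N_*\to0$. It tends to one if $N/N_*\to\infty$.}

\vspace{3mm}
Part (c) says that no randomization of the Gaussian data can repair the representation. Substituting (3) into (a) and (b) answers the question of section 1.

\vspace{3mm}
{\bf Corollary.} {\it Let $N=2N^++1$ and $n\to\infty$. If $\theta\ge1$, then $\TV(\zeta,Z)\to0$ for every error law which has four moments and satisfies} (7). {\it Under} (8),
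$$
\TV(\zeta,Z)\to0\ \mbox{ \it if }\ \theta\ge\frac{m-1}{2m-4},\qquad \TV(\zeta,Z)\to1\ \mbox{ \it otherwise.}
$$

{\bf Remark 2.} In the first case every probability determined by these coefficients equals its Gaussian counterpart up to $o(1)$, uniformly in $f$. For $\theta\le1/2$, which includes direct regression, the representation fails for every law satisfying (8). A particular statistic may of course keep its Gaussian limit, but this then needs its own proof.

\section{Proofs.}

{\bf A. An equation for the density; theorem 1.}

The splitting in step 1 is classical; for its use in total variation estimates see \cite{BC}. The expansion in step 4 is Barbour's \cite{Ba}. The essential point is that the integration by parts in step 3 costs only a Hilbert--Schmidt norm. Constants in this part depend on $M$ and $K$.

\vspace{2mm}
{\bf 1.} Let $\beta$ be the density proportional to $\exp(-1/(1-v^2))$ on $(-1,1)$; it is bounded by one. Put $p=1/(2K^2)$. By (7) we may write
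$$
\epsilon_i=B_i\,(x_0+\xi_i/K)+(1-B_i)\,\eta_i. \eqno(22)
$$
Here all variables on the right are independent, $B_i$ is Bernoulli with mean $p$, and $\xi_i$ has density $\beta$. If $\delta>p/4$, then $L_M\ge c$ and (18) is trivial. So assume $\delta\le p/4$.

\vspace{2mm}
{\bf 2.} Let $\ell(B)$ be the least eigenvalue of $\Sigma_B=\sum_iB_ia_ia_i^T$. We claim that
$$
\PP(\ell(B)\le3p/4)\le CL_M. \eqno(23)
$$
The noncommutative Khintchine inequality \cite{Bu} states that
$$
\E\tr\Big(\sum_i\pm G_i\Big)^{2M}\le(2M-1)!!\,\tr\Big(\sum_iG_i^2\Big)^M
$$
for symmetric matrices $G_i$ and independent fair signs. After symmetrization it gives
$$
\E\tr(\Sigma_B-p\,\Id)^{2M}\le C\tr\Big(\sum_i|a_i|^2a_ia_i^T\Big)^M
=C\sum_e\Big(\sum_i|a_i|^2\la a_i,e\ra^2\Big)^M,
$$
where $e$ runs over an orthonormal eigenbasis of $\sum_i|a_i|^2a_ia_i^T$. For each $e$ the weights $\la a_i,e\ra^2$ sum to one. By Jensen's inequality the right side is at most $CL_{2M+2}\le CL_M$. Markov's inequality gives (23).

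\vspace{2mm}
{\bf 3.} Let $X_i$ be i.i.d. Let $\pi_0=1$, and suppose that $\E\pi_j(X_1)=0$ and $\E\pi_j^2(X_1)\le C_0$ for $1\le j\le r$, where $C_0\ge1$. For ${\bf i}=(i_1,\ldots,i_r)$ put $\pi_{\bf i}=\prod_l\pi_{\alpha_l}(X_l)$, where $\alpha_l$ counts the occurrences of $l$ in ${\bf i}$. Then, for any vectors $G_{\bf i}$,
$$
\E\Big|\sum_{\bf i}G_{\bf i}\,\pi_{\bf i}\Big|^2\le(rC_0)^r\sum_{\bf i}|G_{\bf i}|^2. \eqno(24)
$$
Indeed, tuples with different sets of entries give orthogonal terms, and at most $r^r$ tuples have a given set of entries.

Now let $I$ be a set of indices with $\Sigma=\sum_{i\in I}a_ia_i^T\ge(p/4)\Id$, and let $A_I$ be the matrix with columns $a_i$, $i\in I$. Let $F$ be a smooth scalar or vector function, $s\in\RR^N$, $r\le M$, and $G$ a tensor of the same type as $\nabla^rF$. We claim that
$$
\big|\E\la G,\nabla^rF(s+A_I\xi/K)\ra\big|\le C\|G\|\,\big(\E|F(s+A_I\xi/K)|^2\big)^{1/2}. \eqno(25)
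$$
Put $\tilde F(v)=F(s+A_Iv/K)$. Then $\nabla F=K\Sigma^{-1}A_I\nabla\tilde F$, and the operator norm of $K\Sigma^{-1}A_I$ is at most $2K/\sqrt p$. Hence $\la G,\nabla^rF\ra=\la\tilde G,\nabla^r\tilde F\ra$ for a tensor with $\|\tilde G\|\le C\|G\|$.

Integrate by parts in $v$. The expectation in (25) becomes $(-1)^r\E\la\sum_{\bf i}\tilde G_{\bf i}\pi_{\bf i},\tilde F(\xi)\ra$, with $X_i=\xi_i$ and $\pi_j=\beta^{(j)}/\beta$. These functions are centered and square integrable under $\beta$. So (25) follows from (24).

\vspace{2mm}
{\bf 4.} Let $\chi=\chi(B)$ equal $0$ for $\ell(B)\le p/2$, equal $1$ for $\ell(B)\ge3p/4$, and be linear in $\ell(B)$ in between. We show that, for vector fields $F\in C_c^\infty$ with $|F|\le1$,
$$
\Big|\E\,\chi\Big[\la\zeta,F(\zeta)\ra-{\rm div}F(\zeta)-\sum_{r=3}^{M-1}\frac{\kappa_r}{(r-1)!}\la T_r,\nabla^{r-1}F(\zeta)\ra\Big]\Big|\le CL_M. \eqno(26)
$$
For a function $\psi$ on the line put
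$$
{\cal S}\psi(x)=x\psi(x)-\sum_{r=2}^{M-1}\frac{\kappa_r}{(r-1)!}\psi^{(r-1)}(x).
$$
The recursion between moments and cumulants says that $\int{\cal S}\psi\,d\mu=0$ for polynomials of degree at most $M-2$. Taylor's formula then gives, for smooth $\psi$,
$$
\Big|\int{\cal S}\psi\,d\mu\Big|\le C\sup|\psi^{(M-1)}|. \eqno(27)
$$
Define
$$
\psi_i(x)=\E\big[\la a_i,F(\zeta-a_i\epsilon_i+a_ix)\ra\ \big|\ B_j,\ j\ne i\big].
$$
Since $\kappa_2T_2=\Id$, the expectation in (26) equals $\sum_i\E\,\chi\,{\cal S}\psi_i(\epsilon_i)$.

Let $\chi_i^0\le\chi_i^1$ be the values of $\chi$ when $B_i$ is set to $0$ and to $1$, so that $\chi=\chi_i^0+B_i(\chi_i^1-\chi_i^0)$. If $\chi_i^1>0$, then (25) applies to $I=\{j\ne i:B_j=1\}$, because $\delta\le p/4$. On this event
$$
\sup|\psi_i^{(j)}|\le C|a_i|^{j+1},\qquad 0\le j\le M-1.
$$
The pair $(\chi_i^0,\psi_i)$ is independent of $\epsilon_i$. By (27), the term with $\chi_i^0$ contributes at most $C|a_i|^M$. The variable $\epsilon_i$ is bounded when $B_i=1$, so the other term contributes at most
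$$
C\,\E(\chi_i^1-\chi_i^0)=\frac{C}{1-p}\,\E(1-B_i)(\chi_i^1-\chi).
$$
Let $e$ be a unit eigenvector of $\Sigma_B$ for $\ell(B)$. Switching $B_i$ from $0$ to $1$ raises the least eigenvalue by at most $\la a_i,e\ra^2$, and these numbers sum to one. Hence
$$
\sum_i(1-B_i)(\chi_i^1-\chi)\le(4/p)\,{\bf 1}\{\ell(B)<3p/4\}.
$$
Now (26) follows from (23).

\vspace{2mm}
{\bf 5.} Consider the measure $\E[\chi\,{\bf 1}\{\zeta\in\cdot\}]$. It is dominated by $\Law(\zeta)$, and its mass is at least $1-CL_M$ by (23). It is a finite sum of convolutions with $C_c^\infty$ densities, so its Lebesgue density has bounded derivatives of all orders. Let $q$ be its density with respect to $\gamma$.

After integration by parts, (26) reads
$$
\nabla q=\sum_{r=3}^{M-1}\frac{\kappa_r}{(r-1)!}D_rq+\varrho,\qquad\|\varrho\|_1\le CL_M. \eqno(28)
$$
Applying (25) conditionally on $B$ and $\eta$, we obtain
$$
\Big|\int\la F,D_rq\ra\,d\gamma\Big|\le C\sqrt{J_r}\,\Big(\int|F|^2q\,d\gamma\Big)^{1/2}. \eqno(29)
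$$
This holds first for $F\in C_c^\infty$. It implies $\|D_rq\|_1\le C\sqrt{J_r}$, and then extends to all bounded measurable $F$.

Thus $\|\nabla q\|_1$ is bounded by the right side of (18). By (16), so is $\|q-P_\infty q\|_1$. Adding the missing mass proves theorem 1.

\vspace{3mm}
{\bf B. The two-sided estimate; theorem 2(a).}

From now on in this section constants may depend on $\mu$. Take $M=2m_0+2$. By (10), $L_M\le C\delta\Delta^2$. Theorem 1 and (10) give $\TV(\zeta,Z)\le C(\Delta+\Delta^2)$, which proves the upper bound.

\vspace{2mm}
{\bf 1.} As formal power series in $u$,
$$
\sum_r\frac{\la\E H_r(\zeta),u^{\otimes r}\ra}{r!}=\exp\Big(\sum_{r\ge3}\frac{\kappa_r\la T_r,u^{\otimes r}\ra}{r!}\Big).
$$
So for $r\ge3$ the tensor $\E H_r(\zeta)-\kappa_rT_r$ is a fixed linear combination of symmetrized products of at least two tensors $\kappa_jT_j$, $j\ge3$. By (9) and (10), $\|\kappa_jT_j\|\le C_j\Delta$. Hence, when $\Delta$ is bounded, every polynomial $Q$ satisfies
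$$
|\E Q(\zeta)|\le C\|Q\|_2,\qquad\mbox{and also}\qquad \E W(\zeta)=\Delta^2+O(\Delta^3). \eqno(30)
$$
The constants depend on $\mu$, on the bound for $\Delta$ and on the degree of $Q$.

\vspace{2mm}
{\bf 2.} Let $\Delta$ be small. Then $\delta\le p/4$ by (10), so part A applies. Put $w=W/\Delta$, and let $w_\lambda$ be $w$ clipped to $[-\lambda,\lambda]$. For $1\le\lambda\le\lambda'=\Delta^{-1/2}$ write
$$
w=w_\lambda+h+h',\qquad h=w_{\lambda'}-w_\lambda,\qquad h'=w-w_{\lambda'}.
$$
Then $|h|\le\min(\lambda',w^2/\lambda)$ and $|h'|\le\Delta^{3/2}w^4$. By hypercontractivity $\|w^4\|_2\le C$. So (30) gives $\E|h'(\zeta)|+\E|h'(Z)|\le C\Delta^{3/2}$, and also
$$
\int P_t(h^2)\,q\,d\gamma\le\lambda^{-2}\,\E P_t(w^4)(\zeta)\le C\lambda^{-2}.
$$
Apply (15) with $u=q$ and $t=\infty$, and insert (28). By (14) and (29),
$$
|\E h(\zeta)-\E h(Z)|\le C\Delta/\lambda+C\lambda'L_M\le C\Delta/\lambda+C\Delta^{3/2}.
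$$
The term $C\lambda'L_M$ covers both $\varrho$ and the missing mass of $q$. Since $\E w(\zeta)-\E w(Z)=\Delta+O(\Delta^2)$, we conclude that
$$
2\lambda\,\TV(\zeta,Z)\ge\E w_\lambda(\zeta)-\E w_\lambda(Z)\ge\Delta\,(1-C/\lambda-C\Delta^{1/2}).
$$
Fix $\lambda$ large. The lower bound follows for $\Delta\le\Delta_0$, with some $\Delta_0=\Delta_0(\mu)>0$.

\vspace{2mm}
{\bf 3.} Deleting a row of $A$ increases neither $\delta$ nor $\TV(\zeta,Z)$. If $e$ is the corresponding coordinate vector, then by (6) the number $J_r$ decreases by at most
$$
r\,\Big\|\sum_i\la a_i,e\ra\,a_i^{\otimes(r-1)}\Big\|^2\le r\,\delta^{r-2}.
$$
So successive deletions bring $\Delta^2$ down to zero in steps of size at most $C\delta$.

Let $\Delta>\Delta_0$. If $\delta\le\delta_0$, with $\delta_0$ small enough, some submatrix $A'$ has $\Delta(A')\in[\Delta_0/2,\Delta_0]$. Step 2 then gives $\TV(\zeta,Z)\ge c$.

If instead $|a_i|^2>\delta_0$ for some $i$, consider $Y=\la\zeta,a_i\ra/|a_i|$. Its cumulants are bounded in modulus by $|\kappa_r|$. Since $m_0$ is even, its cumulant of order $m_0$ has modulus at least $|\kappa_{m_0}|\delta_0^{m_0/2}$. Hence its moments are bounded, and one of the first $m_0$ differs from the normal moment by at least $c$. Inequality (11) again gives $\TV(\zeta,Z)\ge c$. This proves (19a).

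\vspace{3mm}
{\bf C. The likelihood ratio; theorem 2(b),(c).}

Let $\delta\to0$, and first let $\Delta$ be bounded. It suffices to argue along subsequences, so we assume that $\kappa_r^2J_r$ converges for each $3\le r\le m_0$. Below, $r$ runs over those of these indices with $\kappa_r\ne0$; for them $J_r$ is bounded. By (10), (28) and (29),
$$
L_M\to0,\qquad\|\nabla q\|_1\le C,\qquad\Big\|\nabla q-\sum_r\frac{\kappa_r}{(r-1)!}D_rq\Big\|_1\to0. \eqno(31)
$$
By (17) the functions $q$ are uniformly integrable. This proves contiguity.

\vspace{2mm}
{\bf 1.} Fix $t>0$ and put $q_t=P_tq$, $W_t=P_tW=\sum_re^{-rt}\kappa_rV_r/r!$ and $\Delta_t=\|W_t\|_2$. We claim that
$$
\|D_rq_t-q_tD_r1\|_1\to0. \eqno(32)
$$
Given $\varepsilon>0$, use (17) to write $q=u+v$, where $u=\min(q,\lambda)$, $\|v\|_1\le\varepsilon$, and $\lambda$ does not depend on the matrix.

For $|F|\le1$, formulas (13) and (14) give $|P_t\la T_r,\nabla^{r-1}F\ra|\le C_t$. By duality $\|D_rP_tv\|_1\le C_t\varepsilon$. Also, by the Cauchy--Schwarz inequality, hypercontractivity and (30),
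$$
\|P_tv\cdot D_r1\|_1\le\sqrt\varepsilon\,\big(\E P_t(|D_r1|^2)(\zeta)\big)^{1/2}\le C\sqrt\varepsilon.
$$

For $u_t=P_tu$ the Leibniz rule gives
$$
D_ru_t-u_tD_r1=\sum_{j=1}^{r-1}(-1)^j\binom{r-1}{j}\sum_ia_i\,(\partial_{a_i}^ju_t)\,(\partial_{a_i}^*)^{r-1-j}1.
$$
By (6) and (14), the inner sum has Euclidean norm at most
$$
C_t\,\lambda\,\delta^{(j-1)/2}\max_i\big|(\partial_{a_i}^*)^{r-1-j}1\big|.
$$
If $j=r-1$, then $j\ge2$, and this tends to zero with $\delta$. If $j<r-1$, the $M$-th power of the maximum has $\gamma$-integral at most $CL_M$, which tends to zero. Letting $\varepsilon\to0$ proves (32).

Apply $P_t$ to the last relation of (31). The rules (13) are valid for $q$, as is seen by testing against $C_c^\infty$ fields. With (32) they give
$$
\|\nabla q_t-q_t\nabla W_t\|_1\to0. \eqno(33)
$$

{\bf 2.} Put $y=q_te^{-W_t}$ and $z=y/(1+y)$. Let $\psi$ equal $0$ on $(-\infty,-\lambda-1]$, equal $1$ on $[-\lambda,\infty)$, and be linear in between. The norms $\|W_t\|_2$ and $\|\nabla W_t\|_2$ are bounded. So (33) and Chebyshev's inequality give
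$$
\|\nabla(z\,\psi(W_t))\|_1\le e^{\lambda+1}o(1)+C/\lambda,\qquad\|z-z\,\psi(W_t)\|_1\le C/\lambda^2.
$$
Since $\lambda$ is arbitrary, (16) yields $\|z-P_\infty z\|_1\to0$.

Along a further subsequence, therefore, $y$ converges in $\gamma$-probability to a constant $y_0\in[0,\infty]$. It is finite, because $q_t$ and $W_t$ are tight. Thus $q_t-y_0e^{W_t}\to0$ in probability.

The flattenings of $T_r$ have norms at most $\delta^{1/2}$. By section 3, item 3, both $W_t$ and $W$ are asymptotically centered normal under $\gamma$, with variances $\lim\Delta_t^2$ and $\lim\Delta^2$. The functions $q_t$ are uniformly integrable by Jensen's inequality, and their integrals tend to one. This forces $y_0=\lim\exp(-\Delta_t^2/2)$.

\vspace{2mm}
{\bf 3.} By (16), $\|q-q_t\|_1\le C\sqrt t$, and clearly $\|W-W_t\|_2\le Ct$. Letting $t\to0$ gives $q-\exp(W-\Delta^2/2)\to0$ in probability. The missing mass tends to zero, so (19c) holds. By uniform integrability, with $Z_1$ standard normal,
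$$
\TV(\zeta,Z)=\tfrac12\,\E\big|e^{\Delta Z_1-\Delta^2/2}-1\big|+o(1)=2\Phi(\Delta/2)-1+o(1).
$$

Finally let $\Delta\to\infty$. For any fixed $\lambda>0$, step B.3 gives submatrices with $\Delta(A')\to\lambda$. Hence $\liminf\TV(\zeta,Z)\ge2\Phi(\lambda/2)-1$, and $\TV(\zeta,Z)\to1$. Theorem 2 is proved.

\vspace{3mm}
{\bf D. The trigonometric system; theorem 3.}

{\bf 1.} The count in (20) lies between $c_rN^{r-1}$ and $N^{r-1}$. If $N\to\infty$ and $N=o(n)$, the congruence becomes an equality, and the count is $(b_r+o(1))N^{r-1}$.

Since $J_3\le L_4=N^2/n$, part (a) follows from theorem 1 with $M=4$. Further, $\Delta^2\asymp N^{m-1}/n^{m-2}$, which gives (21a). Formula (21b) follows from (21a) for $\lambda=0$, from (19b) for $0<\lambda<\infty$, and from monotonicity in $N$ for $\lambda=\infty$.

\vspace{2mm}
{\bf 2.} The Le Cam distance is at most $\TV(\zeta,Z)$, so in (c) only a lower bound is needed. We use Torgersen's theorem on translation experiments \cite{To}. It states that the least error, uniform in $x$, with which a Markov kernel transforms ${\cal G}$ into ${\cal E}$ equals
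$$
\inf_\nu\TV(\gamma*\nu,\Law(\zeta)), \eqno(34)
$$
where $\nu$ runs over the probability laws on $\RR^N$. This quantity does not increase when coordinates are deleted. So it suffices to bound its lower limit by $2\Phi(c\lambda^{(m-1)/2})-1$ when $N/N_*\to\lambda\in(0,\infty)$.

With $\delta=N/n$ put
$$
U_r(s)=\frac{V_r(s)}{\sqrt{N\delta^{r-2}}}=\frac{\delta}{\sqrt N}\sum_iHe_r\Big(\frac{\la a_i,s\ra}{\sqrt\delta}\Big),\qquad
Y={\rm sign}(\kappa_m)\,U_m-2U_2-2U_{2m}.
$$
The variance of $U_r(Z)$ tends to $r!\,b_r$, and the flattenings of its tensor have norms at most $N^{-1/2}$. So $U_2(Z)$, $U_m(Z)$, $U_{2m}(Z)$ are asymptotically independent and normal. Thus $Y(Z)$ is asymptotically centered normal, with a variance $v^2>0$ depending only on $m$.

Moreover $W=\kappa_m\lambda^{(m-1)/2}U_m/m!+o(1)$ in $L^2(\gamma)$. By theorem 2(c) and Le Cam's third lemma, $Y(\zeta)$ is asymptotically normal with variance $v^2$ and mean
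$$
\vartheta=|\kappa_m|\,b_m\,\lambda^{(m-1)/2}.
$$

{\bf 3.} We show that no shift of $Z$ can imitate this mean. For $x\in\RR^N$ put
$$
z_i=\la a_i,x\ra/\sqrt\delta,\qquad\alpha_r=\delta N^{-1/2}\sum_iz_i^r,\qquad\alpha=\alpha_2+\alpha_{2m}.
$$
Then $|\alpha_r|\le\alpha$ for $2\le r\le2m$. The identity $He_r(u+z)=\sum_j\binom rjz^{r-j}He_j(u)$ and (6) give
$$
U_r(Z+x)=U_r(Z)+\alpha_r+\rho_r,\qquad\E\rho_r^2\le CN^{-1/2}\sum_{j=1}^{r-1}\alpha_{2j}. \eqno(35)
$$

The $z_i$ are the grid values of a trigonometric polynomial $z$ of degree at most $k$. For large $n$ we have $2mk<n$, so the grid integrates $z^{2m}$ exactly. The Cauchy--Schwarz inequality for the Fourier coefficients of $z^m$ gives
$$
\max_iz_i^{2m}\le(2mk+1)\,n^{-1}\sum_iz_i^{2m}\le m\sqrt N\,\alpha.
$$
Hence $\alpha_{2j}\le C\alpha\,(\sqrt N(1+\alpha))^{1-1/m}$ for $1\le j\le2m-1$. Substituting in (35), we find
$$
Y(Z+x)\le Y(Z)-\alpha+\rho,\qquad\E\rho^2\le CN^{-1/(2m)}(1+\alpha)^2.
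$$
By Chebyshev's inequality, $\PP(\rho>\alpha+\varepsilon)\to0$ uniformly in $x$, for each $\varepsilon>0$. Therefore
$$
\limsup\ \sup_x\PP(Y(Z+x)>\vartheta/2)\le1-\Phi(\vartheta/(2v)),
$$
whereas $\PP(Y(\zeta)>\vartheta/2)\to\Phi(\vartheta/(2v))$. The lower limit of (34) is thus at least $2\Phi(\vartheta/(2v))-1$. Theorem 3 is proved.

\section{Confidence regions beyond the Gaussian range.}

Above the threshold $N_*$ the Gaussian law no longer calibrates every statistic. We now show that, up to $N=n^{1-\varepsilon}$, the law of $\zeta$ is still determined asymptotically by finitely many moments of the errors.

In this section $\sigma$ is absorbed into the errors, so their variance need not be one. We write $P_\mu$ for the law of $A\epsilon$ when the errors have law $\mu$.

\vspace{3mm}
{\bf A. Comparison of two error laws.}

\vspace{2mm}
{\bf Theorem 4.} {\it Let $\mu,\nu\in{\cal M}(M,K)$ and $2\le m<M$. Suppose that their moments of order less than $m$ agree, and that those of order less than $M$ differ by at most $\omega$. Then for every $A$}
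$$
\TV(P_\mu,P_\nu)\le C(M,K)\big(\omega\sqrt{L_{2m-2}}+L_M\big). \eqno(36a)
$$
{\it If $M\ge2m$ and the $m$-th moments differ by $\omega_m$, then}
$$
\TV(P_\mu,P_\nu)\ge\frac{\omega_m^2J_m}{\omega_m^2J_m+C(M,K)}. \eqno(36b)
$$

For the first $N$ trigonometric coefficients, $N$ odd, we have $J_m\asymp L_{2m-2}=N^{m-1}/n^{m-2}$. So if two laws in ${\cal M}(2m,K)$ first differ in their $m$-th moment, $m\ge3$, then $\TV(P_\mu,P_\nu)\to0$ if and only if $N=o(n^{(m-2)/(m-1)})$. Both laws may be far from Gaussian in this range.

\vspace{2mm}
{\bf Proof. 1.} Put $\mu_t=(1-t)\mu+t\nu$. By symmetry it suffices to compare $t=0$ with $t=1/2$. For $t\le1/2$ the law $\mu_t$ admits the splitting (22) with the same $p$ and $x_0$. The law $\mu_t'$ of $\eta_i$ has derivative $(\nu-\mu)/(1-p)$ in $t$.

By (23), at a cost $CL_M$ we may condition on a value of $B$ with $\ell(B)\ge p/4$. Let $I=\{i:B_i=1\}$. For smooth $h$ with $|h|\le1$ put
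$$
F(s)=\E h\Big(s+\sum_{i\in I}a_i(x_0+\xi_i/K)\Big),\qquad S=\sum_{i\notin I}a_i\eta_i.
$$
By (25), $\|\nabla^rF\|\le C$ everywhere for $r\le M$. With $\psi_i(x)=\E F(S-a_i\eta_i+a_ix)$ we have
$$
\frac d{dt}\,\E F(S)=\frac1{1-p}\sum_{i\notin I}\int\psi_i\,d(\nu-\mu).
$$

Choose $c_0,\ldots,c_{M-1}$ so that $\int\psi\,d(\nu-\mu)=\sum_rc_r\int\psi^{(r)}d\mu_t'$ for all polynomials of degree less than $M$. This is a triangular system, and its solution satisfies $c_r=0$ for $r<m$ and $|c_r|\le C\min(1,\omega)$. For $\psi=\psi_i$, Taylor's formula bounds the error of this identity by $C\sup|\psi_i^{(M)}|\le C|a_i|^M$. Consequently
$$
\Big|\frac d{dt}\,\E F(S)\Big|\le C\omega\sum_{r=m}^{M-1}\Big|\E\Big\la\sum_{i\notin I}a_i^{\otimes r},\nabla^rF(S)\Big\ra\Big|+CL_M.
$$
By (6), each tensor $\sum_{i\notin I}a_i^{\otimes r}$ here has norm at most $\sqrt{L_{2m-2}}$. Integration in $t$ proves (36a).

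\vspace{2mm}
{\bf 2.} Define the Appell tensor ${\cal A}_\mu(s)$ by requiring $\la{\cal A}_\mu(s),u^{\otimes m}\ra/m!$ to be the term of degree $m$ in the formal expansion of $e^{\la u,s\ra}/\E_\mu e^{\la u,\zeta\ra}$.

At $s=A\epsilon$ this series factorizes over $i$. So $\la T_m,{\cal A}_\mu(A\epsilon)\ra$ is a sum of the form (24), in which $G=(A^T)^{\otimes m}T_m$ and the $\pi_j$ are the one-dimensional Appell polynomials of $\mu$. Under $\mu$ it therefore has mean zero and variance at most $CJ_m$. The same holds with $\nu$ in place of $\mu$.

The lower cumulants agree, so ${\cal A}_\mu-{\cal A}_\nu=\pm\omega_mT_m$. Inequality (11) with $D=|\omega_m|J_m$ gives (36b).

\vspace{3mm}
{\bf B. Calibration from the data.}

\vspace{2mm}
{\bf Theorem 5.} {\it In the model} (1), {\it let the unknown error law belong to a known class ${\cal M}(2M,K)$, let $n\ge M$, and let $|g(t)-g(t')|\le K|t-t'|^{1/4}$. There is an estimate $\hat\mu$, not depending on $A$, such that for every $A$}
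$$
\E\,\TV(P_{\hat\mu},P_\mu)\le C(M,K)\big(\sqrt{N/n}+L_M\big). \eqno(37)
$$
{\it For the trigonometric system with odd $N\le n^{1-\varepsilon}$ and $M\ge1+2/\varepsilon$, the right side is at most $C\sqrt{N/n}$. If the class contains the centered normal laws with variances in $[1,2]$, then every estimate of $P_\mu$ has maximal risk at least $c\sqrt{N/n}$.}

\vspace{2mm}
{\bf Proof. 1.} For $2\le r<M$ let $k_r$ be Fisher's $k$-statistic in $M$ variables \cite{Fi}. It is a symmetric, translation invariant polynomial of degree $r$, unbiased for $\kappa_r$. Let $\hat\kappa_r$ be its average over $\lfloor n/M\rfloor$ disjoint blocks of consecutive observations.

The polynomial $x\mapsto\E k_r(\epsilon_1+x_1,\ldots,\epsilon_M+x_M)$ is symmetric and translation invariant, so it has no linear term. The oscillation of $g$ on a block is $O(n^{-1/4})$. Hence $\hat\kappa_r$ has bias $O(n^{-1/2})$, and its variance is $O(1/n)$.

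Take a countable subset of ${\cal M}(2M,K)$ whose vectors $(\kappa_2,\ldots,\kappa_{M-1})$ are dense among those of the class. Let $\hat\mu$ be its first element which minimizes the distance to $(\hat\kappa_r)$ to within $n^{-1/2}$. Moments are polynomials in cumulants. So the moments of $\hat\mu$ and $\mu$ of order less than $M$ differ by at most a random $\omega$ with $\E\omega\le Cn^{-1/2}$.

Now (36a) with $m=2$ gives (37), because $L_2=N$. In the trigonometric case $L_M=n(N/n)^{M/2}\le\sqrt{N/n}$.

\vspace{2mm}
{\bf 2.} Take $g=0$ and normal errors of variance $1$ or $1+n^{-1/2}$. By Pinsker's inequality the two laws of the sample are at distance at most $1/2$. The two laws $P_\mu$ are at distance at least $c\sqrt{N/n}$ \cite[Theorem 1.1]{DMR}. Le Cam's two-point argument completes the proof.

\vspace{3mm}
{\bf Remark 3.} Let $r_n$ be the right side of (37), and let $\Psi$ be any non-random measurable function on $\RR^N$. Let $\hat u$ be its $(1-\alpha)$-quantile under $P_{\hat\mu}$. With probability at least $1-\sqrt{r_n}$, the value $\hat u$ is not less than the true $(1-\alpha-\sqrt{r_n})$-quantile. Hence
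$$
\PP(\Psi(\zeta)\le\hat u)\ge1-\alpha-2\sqrt{r_n}.
$$
By (2), this gives confidence regions of any prescribed shape for $(\E c(k,n))_{k\le N}$. For the residual bootstrap of a growing least squares vector in the Mallows distance, see Bickel and Freedman \cite{BF}.

\section{Concluding remarks.}

{\bf 1.} Dyadic blocks.

The selection rule of \cite{OS} is built from weighted sums of $c^2(k,n)$ over dyadic blocks. Take $\Lambda=\{l:\ k<|l|\le2k\}$, so that $N=2k$, and let $6k<n$. No three elements of $\Lambda$ sum to zero, so $J_3=0$ by (20). If the errors have six moments and satisfy (7), theorem 1 with $M=6$ gives
$$
\TV(\zeta,Z)\le CN^{3/2}/n.
$$
A single block is thus asymptotically Gaussian for $N=o(n^{2/3})$, whatever the skewness. For skewed errors satisfying (8), an initial segment loses this property at $N\asymp\sqrt n$. No criterion based on the leverages alone can see this difference.

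\vspace{2mm}
{\bf 2.} Other designs and the multidimensional case.

For least squares with any fixed design matrix $X$ of full column rank, theorems 1 and 2 apply to $A=(X^TX)^{-1/2}X^T$. The numbers $\la a_i,a_j\ra$ are then the entries of the hat matrix. For a uniform product grid of $n$ points in $[0,1]^d$ and a centered cube of $N$ frequencies, the count in (20) factorizes. So (21a) and (21b) hold with $b_m^d$ in place of $b_m$.

\vspace{2mm}
{\bf 3.} What is not covered.

We have not determined the sharp threshold for errors with only finitely many moments. Theorem 3(c) concerns unrestricted means, and makes no lower bound claim over a smoothness class. Theorem 5 reaches the whole range (3) for every $\theta>1/2$, given enough moments. It does not reach $N\asymp n/\log n$, which is the range (3) for $\theta\le1/2$.

\vspace{2mm}
{\bf 4.} Examples.

For centered exponential errors $m=3$ and $\kappa_3=2$. If $N/\sqrt n\to\lambda$, the first $N$ coefficients satisfy
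$$
\TV(\zeta,Z)\to2\Phi(\lambda/\sqrt8)-1.
$$
For uniform errors $m=4$ and $\kappa_4=-6/5$. If $N/n^{2/3}\to\lambda$, then
$$
\TV(\zeta,Z)\to2\Phi(\lambda^{3/2}/10)-1.
$$

\end{document}
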